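# Multiple Randomization Designs without Anonymity: Estimation, Inference and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for multiple randomization designs rests on local interference. This assumption says that the outcome of a buyer-seller pair depends only on the treatments in its row and column (locality), and that it depends on the other entries there only through the treated fractions (anonymity). We ask what can be learned from locality alone. The usual estimands keep their meaning, but under the simple multiple randomization design no estimator of them is consistent. Running that design on a small corner of the market, and padding its rows and columns at random, restores consistency and normal inference. With $n$ agents on each side and departures from anonymity of size $\eta$, the minimax mean squared error has order $1/n+\eta/\sqrt n$, against $1/n+\eta^2$ for the simple design. For outcomes of bounded variance and any linear contrast of finitely many exposures, we determine the minimax risk over all designs and estimators up to $o(n^{-1/2})$. This gives exact constants for spillover, total and direct effects.

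## 1 Introduction

Experiments in marketplaces must allow for interference, since buyers and sellers react to the treatment of all their interactions. Multiple Randomization Designs (MRDs) address this by assigning treatment to buyer-seller pairs (Bajari et al., 2023; Johari et al., 2022). Masoero et al. (2021) developed the design-based theory of the leading case, the Simple MRD (SMRD). Later work added randomization tests (Liu et al., 2025), regression adjustment (Sudijono et al., 2026) and cluster-robust inference (Tian et al., 2026).

These four analyses assume *local interference*. Part of that assumption is that a buyer responds to how many of her sellers are treated, and never to which ones. This is hard to defend when some sellers matter much more than others. Masoero et al. leave open how far their assumption can be weakened. We ask whether the effects they define can still be estimated without this anonymity, and at what cost.

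With $n$ the size of the smaller population, we show that

1. the estimands survive, but the SMRD cannot estimate them consistently;
2. a *padded* SMRD estimates them at the minimax rate for every size of the departure from anonymity, and a slightly smaller one gives asymptotically exact confidence intervals; and
3. the minimax risk of any contrast of exposures is, up to $o(n^{-1/2})$, the value of an explicit program whose size is the number of exposures.

In a balanced market, giving up anonymity changes the best root mean squared error from $n^{-1/2}$ to $n^{-1/4}$.

Estimands that average over the identities of treated neighbors go back to Hudgens and Halloran (2008). Tchetgen Tchetgen and VanderWeele (2012) obtained inference for them without anonymity when the population splits into many non-interfering groups. A marketplace has no such split, because every row meets every column. Padding is related to designs that arrange the neighborhoods of a few focal units (Saint-Jacques et al., 2019; Kandiros et al., 2024). Here any two focal neighborhoods overlap, and the problem is to decide how much distortion to accept in the overlaps.

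The closest work on optimality is by Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026), who also minimize over both designs and estimators. Locality is their neighborhood interference model on the graph that joins pairs sharing an agent. The first paper bounds the risk for contrasts of two fixed neighborhood configurations, with a gap in general. The second gives lower bounds for general linear estimands, and matching rates in several other settings. To our knowledge, neither the rate nor the constant was known for the estimands of an MRD.

## 2 Experiments in Marketplaces: Locality and Anonymity

There are $I$ buyers and $J$ sellers, and $n=\min(I,J)$. An assignment is a matrix $\mathbf w\in\{0,1\}^{I\times J}$. Pair $(i,j)$ has non-random potential outcomes $y_{ij}(\mathbf w)$.

The *view* of the pair is $\omega=(i,j,x,z)$, where $x\in\{0,1\}^J$ is row $i$ of $\mathbf w$ and $z\in\{0,1\}^I$ is column $j$. Its *exposure* is $(w_{ij},p,q)$, where $p$ and $q$ are the fractions of ones in $x$ and $z$.

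**Assumption 2.1 (Locality).** The outcome is a function of the view: $y_{ij}(\mathbf w)=y(\omega)$.

**Assumption 2.2 (Anonymity).** $y(\omega)$ depends only on $(i,j)$ and the exposure.

Together these are the local interference assumption of Masoero et al. We maintain Assumption 2.1 throughout and drop Assumption 2.2.

**Example 2.3.** Masoero et al. motivate local interference with a game in which agents choose efforts at quadratic cost and treated pairs receive a common subsidy. Let the subsidy $c_{ij}$ vary with the pair, as it does when it is proportional to the match value $\mu_{ij}$. With revenue shares $r_i$ and $r'_j$, equilibrium revenue is

$$y_{ij}(\mathbf w)=(\mu_{ij}+c_{ij}w_{ij})\Big\{r_i\sum_{j'}(\mu_{ij'}+c_{ij'}w_{ij'})+r'_j\sum_{i'}(\mu_{i'j}+c_{i'j}w_{i'j})\Big\}.$$

Locality still holds, while anonymity in general fails.

For an exposure $\gamma$, let $\Omega_\gamma$ be the set of views with that exposure. Let $\mathbb E_\gamma$ and $\mathrm{Var}_\gamma$ refer to the uniform distribution on $\Omega_\gamma$, and put

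$$\bar y_\gamma=\mathbb E_\gamma\, y,\qquad \sigma_\gamma^2=\mathrm{Var}_\gamma(y),\qquad \eta_\gamma^2=\mathbb E_\gamma\mathrm{Var}_\gamma(y\mid i,j).$$

Anonymity is the statement that every $\eta_\gamma$ is zero.

## 3 Padded Multiple Randomization Designs

A *design* is any distribution on assignments. It is an MRD if it is invariant under permutations of rows and of columns and treats a fixed number of pairs.

The SMRD selects fractions $p^{\rm B}$ of the buyers and $p^{\rm S}$ of the sellers at random, and treats a pair when both members are selected. It produces four exposures:

$${\rm cc}=(0,0,0),\quad {\rm ib}=(0,p^{\rm S},0),\quad {\rm is}=(0,0,p^{\rm B}),\quad {\rm tr}=(1,p^{\rm S},p^{\rm B}).$$

All fractions in this paper are fixed rationals, with $p^{\rm B},p^{\rm S}\in(0,1)$. Population sizes are such that the corresponding counts are integers.

In an SMRD every selected buyer has the same row. Without anonymity, the experiment therefore contains a single draw of which sellers are treated. The next design gives each selected buyer a nearly independent draw.

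**Definition 3.1 (Padded SMRD).** Fix $I'\le I$ and $J'\le J$.

1. Sample $I'$ buyers and $J'$ sellers at random. On this *corner*, run an SMRD with fractions $p^{\rm B},p^{\rm S}$.
2. For each selected corner buyer, independently treat her pairs with a uniformly random fraction $p^{\rm S}$ of the sellers outside the corner.
3. For each selected corner seller, independently treat his pairs with a uniformly random fraction $p^{\rm B}$ of the buyers outside the corner.

All other pairs receive control.

An example with $p^{\rm B}=p^{\rm S}=1/2$ and the corner at the upper left is

$$\mathbf w=\left(\begin{array}{cccc|cccc}0&0&0&0&0&0&0&0\\0&0&0&0&0&0&0&0\\0&0&1&1&1&0&1&0\\0&0&1&1&0&1&1&0\\\hline 0&0&1&0&0&0&0&0\\0&0&0&1&0&0&0&0\end{array}\right).$$

The padded SMRD is an MRD, and it is the SMRD when $(I',J')=(I,J)$. Its corner consists of four blocks with the four exposures above. We write $I_\gamma\times J_\gamma$ for the size of block $\gamma$.

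## 4 Estimation and Inference without Anonymity

We first identify the estimands, then bound the variance and prove a central limit theorem under padding. We then turn to minimax rates and to the exact minimax risk. All proofs are in the appendix.

### 4.1 Causal Estimands

**Lemma 4.1.** *Under any MRD in which exposure $\gamma$ has positive probability,*

$$\mathbb E[y_{ij}(\mathbf W)\mid (i,j)\text{ has exposure }\gamma]=\mathbb E_\gamma[y\mid i,j].$$

Thus $\bar y_\gamma$ is the mean outcome at exposure $\gamma$ in every MRD, and we study the contrasts $\tau=\sum_\gamma\beta_\gamma\bar y_\gamma$. Under anonymity they reduce to the estimands of Masoero et al. The four main ones are

$$\tau^{\rm B}_{\rm spill}=\bar y_{\rm ib}-\bar y_{\rm cc},\qquad \tau^{\rm S}_{\rm spill}=\bar y_{\rm is}-\bar y_{\rm cc},\qquad \tau_{\rm ATE}=\bar y_{\rm tr}-\bar y_{\rm cc},$$

$$\tau_{\rm direct}=\bar y_{\rm tr}-\bar y_{\rm ib}-\bar y_{\rm is}+\bar y_{\rm cc}.$$

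### 4.2 Unbiased Estimators and Their Variances

Let $\hat Y_\gamma$ be the average outcome in corner block $\gamma$, and let $\hat\tau=\sum_\gamma\beta_\gamma\hat Y_\gamma$. Put

$$\theta_{\rm cc}=0,\qquad\theta_{\rm ib}=J'/J,\qquad\theta_{\rm is}=I'/I,\qquad\theta_{\rm tr}=\max(I'/I,J'/J).$$

**Theorem 4.2.** *In a padded SMRD, $\mathbb E\hat Y_\gamma=\bar y_\gamma$ and*

$$\mathrm{Var}(\hat Y_\gamma)\le\frac{2\sigma_\gamma^2}{\min(I_\gamma,J_\gamma)}+4\theta_\gamma\eta_\gamma^2 .$$

The first term falls as the corner grows. The second rises, because the selected rows agree on the corner, and so do the selected columns.

### 4.3 Finite Population Central Limit Theorem

The corner agents form four groups: selected buyers, unselected buyers, selected sellers and unselected sellers. Each agent meets two blocks. Define the agent's *score* as the sum, over these two blocks, of $\beta_\gamma$ times the agent's average outcome in block $\gamma$. Let

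$$\hat\Sigma=\sum_{\text{groups }G}\frac{\text{sample variance of the scores in }G}{|G|}.$$

For the population counterpart, put

$$\rho_\gamma(i,x)=\mathbb E_\gamma[y\mid i,x]-\bar y_\gamma,\qquad \chi_\gamma(j,z)=\mathbb E_\gamma[y\mid j,z]-\bar y_\gamma .$$

Let $\psi_G$ be $\sum\beta_\gamma\rho_\gamma$ for a group of buyers and $\sum\beta_\gamma\chi_\gamma$ for a group of sellers, summed over the two blocks that the group meets. Set $\Sigma=\sum_G\mathrm{Var}(\psi_G)/|G|$.

**Theorem 4.3.** *Consider padded SMRDs with uniformly bounded outcomes, $I'\asymp J'\asymp m\to\infty$ and $m^2/n\to0$. If $\liminf m\Sigma>0$, then $\hat\Sigma/\Sigma\to1$ in probability and*

$$(\hat\tau-\tau)/\hat\Sigma^{1/2}\Rightarrow N(0,1).$$

### 4.4 Minimax Rates

For $\eta\in[0,1]$, let $\mathcal B(\eta)$ be the class of outcomes with $|y|\le1$ and $\eta_\gamma\le\eta$ at the four exposures. An estimator is any function of the assignment and the observed outcomes, possibly randomized.

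**Theorem 4.4.** *Let $\tau$ be one of the four main estimands. Put $n_\tau=J$ for $\tau^{\rm B}_{\rm spill}$, $n_\tau=I$ for $\tau^{\rm S}_{\rm spill}$, and $n_\tau=n$ otherwise. The following hold with constants that depend only on $p^{\rm B}$ and $p^{\rm S}$.*

*(a) Under the SMRD,*
$$\inf_{\hat\tau}\sup_{\mathcal B(\eta)}\mathbb E(\hat\tau-\tau)^2\asymp\frac1n+\eta^2 .$$

*(b) Over all designs,*
$$\inf_{{\rm design},\,\hat\tau}\ \sup_{\mathcal B(\eta)}\mathbb E(\hat\tau-\tau)^2\asymp\frac1n+\frac{\eta}{\sqrt{n_\tau}},$$
*and a padded SMRD attains this order.*

The buyer spillover shows where the rate comes from. It can be measured only on sellers who are never treated. Using $m$ of them gives sampling variance $1/m$. But the experiment never shows how treating those sellers would affect a buyer's other interactions, which costs $\eta^2m/J$. The two terms balance at $m=\sqrt J/\eta$.

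### 4.5 The Exact Minimax Risk

We now allow any fixed list of distinct attainable exposures $(w_k,p_k,q_k)$, $k=1,\dots,K$. This covers, for example, the exposures of designs with several groups of buyers and sellers. Fix $\beta_k\ne0$ and $\bar\sigma_k>0$, let $\tau=\sum_k\beta_k\bar y_k$, and define

$$R=\inf_{{\rm design},\,\hat\tau}\ \sup_{y:\ \sigma_k\le\bar\sigma_k\ \forall k}\mathbb E(\hat\tau-\tau)^2 .$$

Suppose that $\{p_k,q_l\}=\{0,1\}$ for some $k,l$. A constant row cannot cross a constant column of the opposite value, so every assignment misses one of these two exposures, and $R=\infty$. We call the list *compatible* if there is no such pair.

Put $s_k=\sqrt{Jp_k(1-p_k)}$ and $s'_l=\sqrt{Iq_l(1-q_l)}$. Call $m\in(0,\infty)^K$ *feasible* if there are $K\times K$ matrices $U,V$ of operator norm at most one with

$$\sqrt{m_km_l}\,(q_l-p_k)=s_kU_{kl}+s'_lV_{kl}\qquad\text{for all }k,l. \tag{1}$$

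Define

$$\Lambda=\inf_{m\text{ feasible}}\ 2\sum_k\frac{\beta_k^2\bar\sigma_k^2}{m_k}. \tag{2}$$

**Theorem 4.5.** *For every compatible list, as $n\to\infty$ with no restriction on $I/J$,*

$$R=\Lambda+o(n^{-1/2}).$$

*An MRD with an unbiased linear estimator attains this risk. Moreover $\Lambda=O(n^{-1/2})$. If $I\asymp J$, then $\Lambda\asymp n^{-1/2}$ unless all the $p_k$ and $q_l$ are equal.*

In (2), $m_k$ is the effective sample size at exposure $k$. The rows used for exposure $k$ cross the columns used for exposure $l$. On the crossing, the rows call for treated fraction $p_k$ and the columns call for $q_l$. Equation (1) divides the discrepancy between the two sides.

Lemma B.2 shows that $\Lambda$ is the value of a semidefinite program. The least favorable outcomes are linear in $x$ and $z$. Unknown signed weights in the treated fractions are therefore already as hard as arbitrary local outcomes, even in the constant.

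## 5 Illustrations

**Corollary 5.1.** *Let every $\bar\sigma_k$ equal $\sigma$.*

*(a) For the buyer spillover, and symmetrically for the seller spillover,*
$$\Lambda=3\sqrt3\,\sigma^2\sqrt{\frac{p^{\rm S}}{(1-p^{\rm S})J}} .$$

*(b) Let $p^{\rm B}=p^{\rm S}=p$. For $\tau_{\rm ATE}$,*
$$\Lambda=4\sigma^2\sqrt{\frac{p}{(1-p)n}} .$$
*If also $I=J$, the value for $\tau_{\rm direct}$ is four times this.*

*(c) For the effect $\bar y_{(1,p,q)}-\bar y_{(0,p,q)}$ of a pair's own treatment at fixed $p,q\in(0,1)$,*
$$\Lambda=\frac{8\sigma^2|p-q|}{\sqrt{Jp(1-p)}+\sqrt{Iq(1-q)}} .$$

Part (c) shows that the slow rate does not require a pure control group. Any gap between the row and column fractions produces it.

For a sense of scale, take $I=J=10^4$ and $p^{\rm B}=p^{\rm S}=1/2$. Under anonymity, the SMRD estimates the buyer spillover with standard error at most about $0.02\sigma$. Without anonymity, the leading term in (a) corresponds to a minimax root mean squared error of $0.23\sigma$.

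## 6 Extensions and future work

The constant in Theorem 4.5 is for outcomes of bounded variance. For bounded outcomes we have determined only the order of the risk. When $\Lambda=o(n^{-1/2})$, as happens if all fractions coincide, Theorem 4.5 does not identify the leading term.

The design that attains the constant uses signed weights and few pairs. The padded SMRD is simpler, and for the four main estimands it loses only a constant factor. Its optimal corner size depends on $\eta$, and choosing that size from a pilot experiment is a natural next problem. Theorem 4.3 gives intervals whose length has any order that vanishes more slowly than $n^{-1/4}$. We have not derived the limit law at corner size exactly of order $\sqrt n$.

# Appendix

## A Proofs for Padded Designs

**Proof of Lemma 4.1.** Permutations of the rows that fix $i$, and of the columns that fix $j$, preserve the design and the exposure of $(i,j)$. They act transitively on the views of $(i,j)$ with exposure $\gamma$. The conditional law of the view is therefore uniform. ∎

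### A.1 Useful definitions

Index the corner by positions $a\le I'$ and $b\le J'$ whose selection status is fixed in advance. Let $i_a,j_b$ be the agents drawn to fill them, and let $\mathcal G$ be the $\sigma$-field generated by these labels. Write $x_a,z_b$ for their rows and columns, and $Y_{ab}=y(i_a,j_b,x_a,z_b)$. By construction:

- each view in block $\gamma$ is uniform on $\Omega_\gamma$;
- the seller labels and the rows are independent of the buyer labels and the columns;
- given $\mathcal G$, all the $x_a$ and $z_b$ are independent.

Consider a fixed array with row, column and interaction variance components $v_{\rm B},v_{\rm S},v_{\rm BS}$. Its mean over a random $I_\gamma\times J_\gamma$ block has variance

$$\alpha_{\rm B}v_{\rm B}+\alpha_{\rm S}v_{\rm S}+\alpha_{\rm B}\alpha_{\rm S}v_{\rm BS},\qquad \alpha_{\rm B}=\frac{I-I_\gamma}{(I-1)I_\gamma}\le\frac1{I_\gamma}, \tag{A.1}$$

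with $\alpha_{\rm S}$ defined symmetrically (Cornfield and Tukey, 1956; Masoero et al., 2021, Appendix A).

**Lemma A.1.** *For every function $f$,*
$$\mathrm{Var}\,\mathbb E[f(x_a)\mid\mathcal G]\le2(J'/J)\,\mathrm{Var}f(x_a).$$
*The same holds conditionally on any one label $j_b$, and symmetrically for columns.*

*Proof.* We use the coupling bound for eigenvalues of Chen (1998). If position $a$ is unselected, $x_a$ is constant and there is nothing to prove. Otherwise consider the Markov kernel $P$ that draws the labels given $x_a=x$ and then draws a new row $x'$ given the labels. It is self-adjoint, and $\langle f,Pf\rangle=\mathbb E(\mathbb E[f\mid\mathcal G]^2)$.

Let $\tilde x$ be obtained from $x$ by swapping two coordinates. Couple the labels drawn from $x$ and from $\tilde x$ by the same swap. Each of the two sellers lies in the corner with probability at most $J'/J$. If neither does, the labels agree and we take $\tilde x'=x'$. Otherwise we let $\tilde x'$ be $x'$ with the two coordinates swapped.

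Hence $P$ multiplies the largest change of a function under one swap by at most $2J'/J$. Swaps connect the state space, so every non-constant eigenfunction has eigenvalue at most $2J'/J$. Given $j_b$, the same argument applies to swaps that avoid $j_b$. ∎

Given $(i_a,j_b)$, conditioning a function of $(x_a,z_b)$ on $\mathcal G$ is a tensor product of two contractions, each of which preserves constants and means. Its norm on centered functions is the larger of their two norms on centered functions. So in block $\gamma$,

$$\mathbb E\big(\mathbb E[Y_{ab}\mid\mathcal G]-\mathbb E_\gamma[y\mid i_a,j_b]\big)^2\le2\theta_\gamma\eta_\gamma^2. \tag{A.2}$$

### A.2 Proof of Theorem 4.2

Unbiasedness holds because each view is uniform. Let $m_\gamma=\min(I_\gamma,J_\gamma)$. Cells in different rows and different columns are independent given $\mathcal G$, and $\mathbb E\,\mathrm{Var}(Y_{ab}\mid\mathcal G)\le\eta_\gamma^2$. Therefore

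$$\mathbb E\,\mathrm{Var}(\hat Y_\gamma\mid\mathcal G)\le2\eta_\gamma^2/m_\gamma .$$

The array $\mathbb E_\gamma[y\mid i,j]$ has variance $\sigma_\gamma^2-\eta_\gamma^2$. By (A.1) and (A.2),

$$\mathrm{Var}\,\mathbb E[\hat Y_\gamma\mid\mathcal G]\le2(\sigma_\gamma^2-\eta_\gamma^2)/m_\gamma+4\theta_\gamma\eta_\gamma^2 .$$

Adding the two bounds proves the theorem. ∎

### A.3 Proof of Theorem 4.3

Error terms are in $L^2$, and $\theta:=\theta_{\rm tr}=o(1/m)$. Fix a block $\gamma$. Let $\bar Y_a$ be the mean of row $a$ in it, and write $\rho_a=\rho_\gamma(i_a,x_a)$ and $\chi_b=\chi_\gamma(j_b,z_b)$.

*Row means.* Given $\mathcal G$ and $x_a$, the entries of row $a$ are independent. By Lemma A.1 for columns, their conditional means are $\mathbb E_\gamma[y\mid i_a,j_b,x_a]+O(\sqrt\theta)$. Given $(i_a,x_a)$, the labels $j_b$ in the block are a simple random sample of the sellers at which $x_a$ takes the block's treatment value. Hence

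$$\bar Y_a=\bar y_\gamma+\rho_a+O(m^{-1/2}), \tag{A.3}$$

and likewise for column means.

*Linearization.* Apply the Hoeffding decomposition given $\mathcal G$. The second-order terms are orthogonal across cells and contribute $O(1/m)$ to $\hat Y_\gamma$. The first-order term for row $a$ is $\mathbb E[\bar Y_a\mid\mathcal G,x_a]-\mathbb E[\bar Y_a\mid\mathcal G]$. By (A.3) it equals $\rho_a-\mathbb E[\rho_a\mid\mathcal G]+O(m^{-1/2})$, and these errors are conditionally independent and centered. Thus

$$\hat Y_\gamma-\mathbb E[\hat Y_\gamma\mid\mathcal G]=\operatorname{avg}_a(\rho_a-\mathbb E[\rho_a\mid\mathcal G])+\operatorname{avg}_b(\chi_b-\mathbb E[\chi_b\mid\mathcal G])+O(1/m).$$

By (A.2), and (A.1) applied to the interaction component,

$$\mathbb E[\hat Y_\gamma\mid\mathcal G]=\bar y_\gamma+\operatorname{avg}_a\mathbb E[\rho_a\mid i_a]+\operatorname{avg}_b\mathbb E[\chi_b\mid j_b]+O(\sqrt\theta+1/m).$$

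Lemma A.1 gives $\mathbb E[\rho_a\mid\mathcal G]=\mathbb E[\rho_a\mid i_a]+O(\sqrt\theta)$, and the same for $\chi_b$. Summing over blocks,

$$\hat\tau-\tau=\sum_G(\text{average of }\psi_G\text{ over the agents in }G)+o(m^{-1/2}). \tag{A.4}$$

*The limit.* Given $\mathcal G$, the values of $\psi_G$ in (A.4) are bounded and independent. By Lemma A.1, their first two conditional moments are within $O(\sqrt\theta)$ of the moments given the agent's own label. The labels can be coupled with independent uniform labels outside an event of probability $O(m^2/n)$.

Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the part explained by the agents' own labels. Up to $o_p(m^{-1/2})$, the conditional mean of the sum in (A.4) is a centered sum of independent terms of size $O(1/m)$, with variance $\Sigma_1$. By the law of large numbers, its conditional variance is $\Sigma_2+o_p(1/m)$. Expand the characteristic function first given $\mathcal G$ and then over the labels. Since $\Sigma\asymp1/m$, this gives $(\hat\tau-\tau)/\Sigma^{1/2}\Rightarrow N(0,1)$.

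The same moment facts show that the sample variance of $\psi_G$ in $G$ is $\mathrm{Var}(\psi_G)+o_p(1)$. By (A.3), so is the sample variance of the scores. Hence $\hat\Sigma/\Sigma\to1$. ∎

## B Proof of Theorem 4.5

The proof has four steps. Step 1 bounds a Gaussian Bayes risk uniformly over assignments. Step 2 matches that bound to $\Lambda$ by duality. Step 3 builds a design from a feasible $m$, and Step 4 bounds its variance.

Call a fraction *interior* if it lies in $(0,1)$, and write $\Delta_{kl}=q_l-p_k$. By compatibility, $\Delta_{kl}\neq0$ implies $\max(s_k,s'_l)\ge c\sqrt n$. So $m_k\equiv c'\sqrt n$ is feasible, and $\Lambda=O(n^{-1/2})$. Conversely, (1) gives $\sqrt{m_km_l}\,|\Delta_{kl}|\le\sqrt{\max(I,J)}$. This proves the claims about the order of $\Lambda$.

For a uniform permutation $\pi$ of the sellers and centered $b,c\in\mathbb R^J$, we have (Hoeffding, 1951)

$$\mathbb E\,\langle b,\pi u\rangle\langle c,\pi v\rangle=\langle b,c\rangle\langle u^\circ,v^\circ\rangle/(J-1), \tag{B.1}$$

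where $u^\circ$ is $u$ minus its mean. Take $u$ and $v$ among the unit vector at $j$ and the row $x$. Then

$$\mathrm{Var}_k\big(b(j)+\langle c,x\rangle\big)=\frac{|b|^2}J+\frac{s_k^2|c|^2+2(w_k-p_k)\langle b,c\rangle}{J-1}=\big(1+O(J^{-1/2})\big)\frac{|b|^2+s_k^2|c|^2}{J}. \tag{B.2}$$

### B.1 Step 1: a bound for every assignment

A *system* consists of vectors $A_k,C_k,A'_k,C'_k$ in a Euclidean space such that

$$\langle C_k,A_l\rangle=-\langle A'_k,C'_l\rangle=:\Gamma_{kl}\qquad\text{for all }k,l.$$

Its costs and its quadratic form are

$$\kappa_k=|A_k|^2+|A'_k|^2+s_k^2|C_k|^2+s_k'^2|C'_k|^2,\qquad Q(\alpha)=4\sum_{k,l}\alpha_k\alpha_l\Gamma_{kl}\Delta_{kl}.$$

Let $\xi_j,\zeta_i$ be standard Gaussian vectors and let $\mu_k\sim N(0,n^{-1/3})$, all independent. On $\Omega_k$ define

$$\varphi(\omega)=\mu_k+\langle A_k,\xi_j\rangle+\langle A'_k,\zeta_i\rangle+\sum_{j'}(x_{j'}-p_k)\langle C_k,\xi_{j'}\rangle+\sum_{i'}(z_{i'}-q_k)\langle C'_k,\zeta_{i'}\rangle .$$

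Put $\varphi=0$ at exposures outside the list.

**Lemma B.1.** *Suppose $\|Q\|\le n^{-1/3}/2$. Fix any assignment $\mathbf w$ and any $\beta\in\mathbb R^K$. Every estimator of $\sum_k\beta_k\mu_k$ from the values of $\varphi$ at the realized views has mean squared error at least*
$$Q(\beta)-2n^{1/3}\|Q\|^2|\beta|^2 .$$

*Proof.* All variables are jointly Gaussian, so the best estimator is linear, with weights $h_{ij}$. Restrict $h$ to the cells with exposure $k$. Let $u_k$, $v_k$ and $\alpha_k$ be the row sums, column sums and total of this restriction. Put

$$e_k=\mathbf w^\top u_k-p_k\alpha_k\mathbf 1,\qquad f_l=\mathbf wv_l-q_l\alpha_l\mathbf 1 .$$

The mean squared error is

$$n^{-1/3}|\beta-\alpha|^2+\sum_j\Big|\sum_lv_l(j)A_l+\sum_ke_k(j)C_k\Big|^2+\sum_i\Big|\sum_ku_k(i)A'_k+\sum_lf_l(i)C'_l\Big|^2 .$$

Since $|X+X'|^2\ge4\langle X,X'\rangle$, the last two terms are together at least

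$$4\sum_{k,l}\Gamma_{kl}\big(\langle e_k,v_l\rangle-\langle u_k,f_l\rangle\big).$$

Both inner products contain $u_k^\top\mathbf wv_l$, which cancels. Their difference is $\alpha_k\alpha_l\Delta_{kl}$, whatever $\mathbf w$ is. The error is therefore at least

$$n^{-1/3}|\beta-\alpha|^2+Q(\alpha)\ \ge\ Q(\beta)-2\|Q\||\beta||\beta-\alpha|+\tfrac12n^{-1/3}|\beta-\alpha|^2 .$$

Minimizing over $|\beta-\alpha|$ finishes the proof. ∎

### B.2 Step 2: duality and the lower bound

**Lemma B.2.** *$\Lambda$ is the supremum of $Q(\beta)$ over systems with $\kappa_k\le\bar\sigma_k^2$ for all $k$.*

*Proof.* Call the supremum $\Lambda^*$. Multiplying the vectors with index $k$ by $\beta_k$, we may assume $\beta_k=1$. If $m$ is feasible, (1) gives

$$Q(\beta)=4\sum_{k,l}\frac{U_{kl}\langle s_kC_k,A_l\rangle-V_{kl}\langle A'_k,s'_lC'_l\rangle}{\sqrt{m_km_l}}\le2\sum_k\frac{\kappa_k}{m_k}.$$

Thus $\Lambda^*\le\Lambda$.

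For the converse, the attainable values of $(Q(\beta),\kappa)$ form a convex cone, by direct sums and scaling. The zero system satisfies the cost constraints strictly. Lagrange duality gives $\lambda\ge0$ such that $\sum\lambda_k\bar\sigma_k^2\le\Lambda^*$ and $Q(\beta)\le\sum\lambda_k\kappa_k$ for all systems. Increase each $\lambda_k$ by an arbitrarily small positive amount. Let $D,S,S'$ be the diagonal matrices with entries $\sqrt{\lambda_k}$, $s_k$, $s'_k$, and let $\|\cdot\|_*$ be the trace norm.

Take any matrix $\Gamma$ and any $\epsilon>0$. Splitting the singular values of $D(S+\epsilon)\Gamma D$ evenly between its two factors gives vectors with

$$\langle C_k,A_l\rangle=\Gamma_{kl},\qquad\sum_k\lambda_k(|A_k|^2+s_k^2|C_k|^2)\le2\|D(S+\epsilon)\Gamma D\|_* .$$

Construct the primed vectors from $-D\Gamma(S'+\epsilon)D$ in the same way. Letting $\epsilon\to0$,

$$2\langle\Gamma,\Delta\rangle\le\|DS\Gamma D\|_*+\|D\Gamma S'D\|_*\qquad\text{for all }\Gamma .$$

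The right side is the support function of the compact convex set $\{D(SU+VS')D:\|U\|,\|V\|\le1\}$. Hence $2\Delta$ lies in that set. This says that $m_k=2/\lambda_k$ is feasible, so $\Lambda\le\sum\lambda_k\bar\sigma_k^2$. It follows that $\Lambda\le\Lambda^*$. ∎

**The lower bound.** Fix $\epsilon>0$. Choose a system with $\kappa_k\le(1-\epsilon)\bar\sigma_k^2$ and $Q(\beta)\ge(1-2\epsilon)\Lambda$, and draw the outcomes as $y=\varphi$. Whenever $\Delta_{kl}\ne0$, the cost bounds give $\Gamma_{kl}=O(n^{-1/2})$. Hence $\|Q\|=O(n^{-1/2})$.

By (B.2), its analogue for buyers and Chebyshev's inequality, the constraints $\sigma_k\le\bar\sigma_k$ hold with probability $1-O(1/n)$. Also

$$\bar y_k=\mu_k+\langle A_k,\bar\xi\rangle+\langle A'_k,\bar\zeta\rangle,$$

so $\tau$ is within $O(n^{-1/2})$ of $T=\sum\beta_k\mu_k$ in $L^2$.

Take any design and estimator, with maximum risk $R_0$, and let $\tilde\tau$ be the estimator clipped to $[-1,1]$. Clipping is a contraction, and it changes $T$ by an exponentially small amount in $L^2$. Therefore

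$$\|\tilde\tau-T\|_2\le\{R_0+O(1/n)\}^{1/2}+O(n^{-1/2}).$$

The assignment is independent of $\varphi$, so Lemma B.1 gives $\|\tilde\tau-T\|_2^2\ge Q(\beta)-O(n^{-2/3})$. Thus $R\ge(1-2\epsilon)\Lambda-O(n^{-2/3})$. As $\epsilon$ is arbitrary, $R\ge\Lambda-o(n^{-1/2})$.

### B.3 Step 3: the design

Fix $\epsilon\in(0,1)$. From here on, $O(\cdot)$ constants may depend on $\epsilon$. By passing to subsequences, assume that each of $I/n$ and $J/n$ is bounded or tends to infinity.

Take a feasible $m$ with objective at most $\Lambda+\epsilon/\sqrt n$. This forces $m_k\ge c\sqrt n$. Decreasing any $m_k$ preserves feasibility, since it multiplies $U$ and $V$ on both sides by a diagonal contraction. So cap each $m_k$ at $\sqrt n/\epsilon$, and round it down to a multiple of the common denominator of the fractions. Now $m_k\asymp\sqrt n$ and

$$2\sum_k\beta_k^2\bar\sigma_k^2/m_k\le\Lambda+C\epsilon/\sqrt n+O(1/n), \tag{B.3}$$

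with $C$ independent of $\epsilon$. Define

$$t_{kl}=p_k+\frac{s_kU_{kl}}{\sqrt{m_km_l}}=q_l-\frac{s'_lV_{kl}}{\sqrt{m_km_l}} .$$

These numbers are bounded, because $\min(s_k,s'_l)\le\sqrt n$. They need not lie in $[0,1]$, which is why we use signed weights.

*Weights.* Fix a large integer $L$. For each $k$, take $m_k$ *bundles* of $L^2$ slots. The slots have weights $\pm1/(Lm_k)$, with signs that sum to $L$ in each bundle.

If $p_k$ is interior, give each slot its own row. Otherwise let the slots of a bundle share one row. Allocate columns in the same way according to $q_k$. Different bundles use different rows and different columns.

Let $h$ be the total weight in each cell. Let $F_k,F'_k$ be the rows and columns used for exposure $k$, and let $u_k,v_k$ be the row and column sums of its weights. In every case $u_k$, $v_k$ and the cell weights each have sum $1$, sum of squares $1/m_k$ and absolute sum at most $L$. Only $O(\sqrt n)$ rows and columns are used.

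**Lemma B.3.** *For large $n$ there is a binary matrix $\mathbf w$ with the following properties, and with the analogues of (ii) and (iii) for columns.*

*(i) Every cell weighted for exposure $k$ has exposure $k$.*

*(ii) Distinct rows in $F_k$ and $F_l$ have inner product $Jp_kp_l+O(\sqrt J)$.*

*(iii) Let $e_k=\mathbf w^\top u_k-p_k\mathbf 1$. The matrix with columns $\sqrt{m_k}\,e_k/s_k$, over interior $p_k$, has operator norm at most $1+o(1)$.*

*Proof. The crossings.* Put $g_i=m_ku_k(i)$ on $F_k$ and $g'_j=m_lv_l(j)$ on $F'_l$. These equal $\pm1/L$ when the relevant fraction is interior, and $1$ otherwise.

If $p_k$ or $q_l$ is not interior, then $t_{kl}$ equals that fraction, and we put $\bar w_{ij}=t_{kl}$ on $F_k\times F'_l$. Otherwise put

$$\bar w_{ij}=\tfrac12+(p_k-\tfrac12)g_i+(q_l-\tfrac12)g'_j+(t_{kl}-p_k-q_l+\tfrac12)g_ig'_j ,$$

which lies in $[0,1]$ for large $L$. Since $\sum_iu_k(i)=\sum_iu_k(i)g_i=1$, in all cases

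$$\sum_iu_k(i)\bar w_{ij}-p_k=(t_{kl}-p_k)\,m_lv_l(j)\qquad(j\in F'_l), \tag{B.4}$$

and symmetrically for columns.

Draw these entries as independent Bernoulli variables with means $\bar w_{ij}$. Then set the cells weighted for exposure $k$ to $w_k$. This can change a cell only if $p_k$ and $q_k$ are both interior, so it affects at most one entry in each row and column. The expected squared error in (B.4) is $O(n^{-1/2})$ for each used column, and $O(1)$ in total.

*The padding.* We complete the used rows on the $J_0=J-O(\sqrt n)$ unused columns. Rows whose fraction is not interior are filled with their constant. For the other rows, define the law $\nu$ of one column as follows.

- If $J/n$ is bounded, treat a uniformly random fraction $p_k$ of the positively weighted rows of $F_k$, and likewise of the negatively weighted rows, independently across these groups.
- If $J/n\to\infty$, treat each row of $F_k$ independently with probability $p_k$.

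In both cases, two distinct rows are treated together with probability $p_kp_l+O(J^{-1/2})$.

There is a list of $J_0$ columns from the support of $\nu$ whose first and second moments all match those of $\nu$ within $O(J^{-1/2})$. We obtain it by the standard halving argument (Matoušek, 1999). Spencer (1985) proved that for any $O(N)$ subsets of $N$ points, some two-coloring has imbalance $O(\sqrt N)$ on every subset.

Start from a list of $2^rJ_0$ columns that matches the moments within $1/J$, where $r$ is large. At length $N\ge J_0$, apply Spencer's theorem to the whole list and to the $O(n)$ subsets of columns that treat a given row or a given pair of rows. Move $O(\sqrt N)$ columns to equalize the colors, and keep one color. Each moment changes by $O(N^{-1/2})$, and these changes sum to $O(J^{-1/2})$.

Fill the unused columns with this list. Each row of $F_k$ now has $Jp_k+O(\sqrt J)$ ones. Make the count exact by flipping $O(\sqrt J)$ padding entries of the required value, chosen uniformly and independently across rows. Complete the used columns in the same way, and fill the remaining block with any non-constant pattern. This gives (i) and (ii).

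*Property (iii).* If $J/n\to\infty$, then (ii) gives

$$\langle e_k,e_l\rangle=1\{k=l\}\,s_k^2/m_k+O(\sqrt J).$$

The normalized vectors have Gram matrix within $O(\sqrt{n/J})$ of the identity, as required.

If $J/n$ is bounded, $e_k$ vanishes on the unused columns before the flips. Each entry is flipped with probability $O(J^{-1/2})$. Given the crossings, the flips add expected square $O(1/J+J^{-1/2}/m_k)=O(1/J)$ to each of these coordinates. Together with (B.4), this shows that $e_k$ differs from $\sum_l(t_{kl}-p_k)m_lv_l$ by a vector of expected squared norm $O(1)$.

Fix a realization in which all these errors are $O(1)$, including those for columns when $I/n$ is bounded. Then

$$\sqrt{m_k}\,e_k/s_k=\sum_lU_{kl}\sqrt{m_l}\,v_l+O(n^{-1/4}).$$

The vectors $\sqrt{m_l}\,v_l$ are orthonormal and $\|U\|\le1$, which proves (iii). ∎

The design applies independent uniform permutations to the rows and columns of $\mathbf w$, carrying the weights along. The estimator $\hat\tau$ sums the observed outcomes with weight $\beta_kh$ on the cells used for exposure $k$. The design is an MRD. Each weighted view is uniform on its $\Omega_k$, so $\hat\tau$ is unbiased.

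### B.4 Step 4: the variance

The set $\Omega_k$ is the product of a set of marked rows $(j,x)$ and a set of marked columns $(i,z)$. Decompose the functions of a marked row orthogonally as $H_0\oplus H_1\oplus H_2$. Here $H_0$ consists of the constants, and $H_1$ consists of the functions $b(j)+\langle c,x\rangle$ with $b,c$ centered. We take $c=0$ if $p_k$ is not interior.

A marked row is an ordered partition of the sellers into three parts, or into two if $p_k$ is not interior. By Young's rule (Sagan, 2001), the resulting representation of the symmetric group contains the trivial representation once, and the standard representation twice or once respectively. All its constituents have Young diagrams with at most three rows. By (B.2) and a dimension count, $H_1$ is the whole standard isotypic component.

For $J\ge9$, every irreducible representation other than the trivial one, the standard one and their products with the sign has dimension at least $J(J-3)/2$ (Rasala, 1977). So every irreducible constituent of $H_2$ has at least this dimension.

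**Lemma B.4.** *Let $(j,x)$ and $(j',x')$ be marked rows with fractions $p_k,p_l$ and $\langle x,x'\rangle=Jp_kp_l+O(\sqrt J)$. Define the operator $\mathcal K$ by*
$$\langle f,\mathcal Kf'\rangle=\mathbb E\,f(\pi(j,x))\,f'(\pi(j',x')).$$
*Then $\mathcal K$ maps each $H_r$ into the corresponding $H_r$. If $j\ne j'$, its norm is $O(J^{-1/2})$ on $H_1$ and $O(J^{-3/4})$ on $H_2$. If $j=j'$, its norm on $H_2$ is $O(J^{-1/4})$.*

*Proof.* The operator commutes with permutations, so it preserves isotypic components.

Let $j\ne j'$. After centering and normalizing, the unit vector at $j$ and the row $x$ each have inner product $O(J^{-1/2})$ with the unit vector at $j'$ and with $x'$. Constant rows are omitted here. The bound on $H_1$ now follows from (B.1) and (B.2).

For $H_2$ we use the trace and multiplicity argument of Sarnak and Xue (1991) and Gowers (2008). The pair of permuted marked rows is uniform on an orbit. Let $\varrho$ be the probability that two independent uniform marked rows fall in this orbit. The kernel of $\mathcal K$ is the indicator of the orbit divided by $\varrho$, so $\operatorname{tr}\mathcal K^*\mathcal K=1/\varrho$.

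The orbit is determined by $\langle x,x'\rangle$, by the cells of the $2\times2$ table of $(x,x')$ that contain the marks, and by whether the marks coincide. By Stirling's formula for the hypergeometric law, the required inner product has probability at least $c/\sqrt J$. Every nonempty cell of the table has size of order $J$. Hence $\varrho\ge cJ^{-1/2}$ for distinct marks and $\varrho\ge cJ^{-3/2}$ for equal marks.

Each eigenspace of $\mathcal K^*\mathcal K$ in $H_2$ is a representation, so its dimension is at least $J(J-3)/2$. Every eigenvalue there is thus at most $2/\{\varrho J(J-3)\}$. ∎

On $\Omega_k$ write $y=\bar y_k+\ell_k+\ell'_k+r_k$, where $\ell_k\in H_1\otimes H_0$, $\ell'_k\in H_0\otimes H_1$, and $r_k$ lies in the remaining components. Covariances between two cells are given by the tensor product of a row operator and a column operator, both of which preserve the decomposition. So the contributions of $\ell$, $\ell'$ and $r$ to $\hat\tau$ are uncorrelated.

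*Linear terms.* Write $\ell_k=b_k(j)+\langle c_k,x\rangle$. These terms contribute $\sum_jM(j,\pi j)$, where

$$M=\sum_k\beta_k(v_kb_k^\top+e_kc_k^\top).$$

By (B.1), the variance is at most $\|M\|_F^2/(J-1)$. By orthonormality of the vectors $\sqrt{m_k}\,v_k$ and Lemma B.3(iii),

$$\|M\|_F\le\Big(\sum_k\frac{\beta_k^2|b_k|^2}{m_k}\Big)^{1/2}+(1+o(1))\Big(\sum_k\frac{\beta_k^2s_k^2|c_k|^2}{m_k}\Big)^{1/2}.$$

By (B.2), the variance is therefore at most $(2+o(1))\sum_k\beta_k^2\mathrm{Var}_k(\ell_k)/m_k$. The same bound holds for $\ell'$.

*Remainder.* Consider two weighted cells in different rows and different columns. By Lemma B.4 on both sides, their remainders have covariance $O(n^{-3/4})$. The total absolute weight is bounded, so such pairs contribute $O(n^{-3/4})$.

Distinct cells that share a row or column lie in the same bundle. The shared line is constant, so Lemma B.4 applies again and bounds their covariance by $O(n^{-1/4})$. There are $O(\sqrt n)$ such pairs, each with weight product $O(1/n)$. They also contribute $O(n^{-3/4})$.

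The diagonal terms contribute $\sum_k\beta_k^2\mathrm{Var}_k(r_k)/m_k$.

The variances of $\ell_k$, $\ell'_k$ and $r_k$ sum to at most $\bar\sigma_k^2$. Uniformly over the class,

$$\mathrm{Var}(\hat\tau)\le(2+o(1))\sum_k\beta_k^2\bar\sigma_k^2/m_k+O(n^{-3/4}).$$

By (B.3), and since $\epsilon$ is arbitrary, $R\le\Lambda+o(n^{-1/2})$. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 4.4

By exchanging buyers and sellers, assume $n_\tau=J$ and $\tau\ne\tau^{\rm S}_{\rm spill}$. Let $k={\rm ib}$ for the buyer spillover and $k={\rm tr}$ otherwise.

*Upper bounds.* Apply Theorem 4.2. For (a), take the full corner. For (b), take $J'\asymp\min(J,\sqrt J/\eta)$. Take $I'=I$ for the buyer spillover and $I'\asymp\min(I,\sqrt I/\eta)$ otherwise.

*The term $1/n$.* No row shows both exposures $k$ and ${\rm cc}$. So under any assignment, one of them is absent from at least $I/2$ rows. Let the outcomes be independent random signs indexed by exposure and buyer. These outcomes are anonymous, and the unseen signs give posterior variance at least $1/(2I)$.

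For columns, either exposure $k$ is absent altogether, or some row has $p^{\rm S}J$ ones and ${\rm cc}$ is absent from those columns. Signs indexed by exposure and seller then give risk at least $p^{\rm S}/J$. Every design thus has risk at least $c/n$.

*The term $\eta^2$ in (a).* Take $y=\pm\eta x_1$ on $\Omega_k$ and $y=0$ elsewhere, so that $\tau=\pm\eta p^{\rm S}$. With probability $1-p^{\rm S}$, seller 1 is unselected and all outcomes are zero under both signs. The risk is at least $(1-p^{\rm S})(\eta p^{\rm S})^2$.

*The term $\eta/\sqrt J$ in (b).* We may assume that $n$ is large, since otherwise the bound $c/n$ suffices. Use the scalar system

$$A_{\rm cc}=A'_k=1,\qquad C_k=-C'_{\rm cc}=\pm\eta/(2s_k),$$

with all other entries zero, and let $y=\sin\varphi$. Only exposure $k$ departs from anonymity. Since the sine is 1-Lipschitz, (B.2) gives $\eta_k^2\le\eta^2|\xi|^2/\{4(J-1)\}$. So $y\in\mathcal B(\eta)$ with probability $1-O(1/n)$.

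The variance of $\varphi(\omega)-\mu_\gamma$ is constant on $\Omega_\gamma$ and at most $5/4$. Hence $\mathbb E[\bar y_\gamma\mid\mu]=d_\gamma\sin\mu_\gamma$ for constants $d_\gamma\in[e^{-5/8},1]$.

By (B.2) and Cauchy–Schwarz, the gradient of $\bar y_\gamma$ in $(\xi,\zeta)$ has squared norm $O(1/n)$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\bar y_\gamma\mid\mu)=O(1/n)$. Also $\mathbb E(\sin\mu_\gamma-\mu_\gamma)^2\le\mathbb E\mu_\gamma^6=O(1/n)$. So $\tau$ is within $O(n^{-1/2})$ of $\sum\tilde\beta_\gamma\mu_\gamma$ in $L^2$, where $\tilde\beta_\gamma=d_\gamma\beta_\gamma$.

Here $Q(\alpha)=-4p^{\rm S}C_k\alpha_k\alpha_{\rm cc}$. Choose the sign of $C_k$ so that $Q(\tilde\beta)\ge0$. Then $Q(\tilde\beta)\asymp\|Q\|\asymp\eta/\sqrt J$, and $n^{1/3}\|Q\|\to0$.

The data are functions of the realized values of $\varphi$, so Lemma B.1 applies. Clip the estimator to $[-4,4]$, so that the event $y\notin\mathcal B(\eta)$ contributes $O(1/n)$. The minimax risk is then at least $c\eta/\sqrt J-C/n$. A convex combination of this bound and the bound $c/n$ proves (b). ∎

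### C.2 Proof of Corollary 5.1

(a) All $s'_l$ vanish, so (1) determines row ${\rm ib}$ of $U$, and row ${\rm cc}$ may be taken to be zero. Feasibility is

$$m_{\rm ib}(m_{\rm ib}+m_{\rm cc})\le B:=J(1-p^{\rm S})/p^{\rm S}.$$

With $m_{\rm cc}=rm_{\rm ib}$, the smallest objective is $2\sigma^2(1+r)^{3/2}/(r\sqrt B)$. It is minimized at $r=2$, with value $3\sqrt3\,\sigma^2/\sqrt B$.

(b) Equation (1) forces $U_{kl}$ when $(p_k,q_l)=(p,0)$ and forces $V_{kl}$ when $(p_k,q_l)=(0,p)$. The forced entries form rank-one submatrices, and all other entries may be zero. Feasibility is therefore

$$(m_{\rm ib}+m_{\rm tr})(m_{\rm cc}+m_{\rm ib})\le J\tfrac{1-p}p,\qquad(m_{\rm is}+m_{\rm tr})(m_{\rm cc}+m_{\rm is})\le I\tfrac{1-p}p .$$

For $\tau_{\rm ATE}$, the terms ${\rm ib}$ and ${\rm is}$ are absent. This leaves $m_{\rm tr}m_{\rm cc}\le n(1-p)/p$, and equal sizes are optimal.

For $\tau_{\rm direct}$ with $I=J$, the product of the two left sides is at least $16\prod_\gamma m_\gamma$. So the geometric mean of the $m_\gamma$ is at most $\frac12\sqrt{n(1-p)/p}$. The objective is at least $8\sigma^2$ divided by that mean, and equal sizes attain both bounds.

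(c) The left side of (1) is a rank-one matrix of norm $(m_1+m_2)|p-q|$. The numbers $s_k=s$ and $s'_l=s'$ do not depend on the indices. So $m$ is feasible exactly when $(m_1+m_2)|p-q|\le s+s'$, and equal sizes are optimal. ∎
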